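\documentclass[12pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\mathsf{size}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dfn}{\coloneqq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
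\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{How much stability does it take\\ to sketch a learning algorithm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What would a model have done if $d$ of its training examples had been left out? Gunn showed how to answer such questions from a sketch of the training run, provided that the computation is $\alpha$-stable. For the cost of $\tilde O(\log(1/\delta)/\eps^2)$ models, Gunn's scheme has error $\eps\,\alpha(4\sqrt d)$ with probability $1-\delta$. Since $\alpha$ can grow very quickly, the radius $4\sqrt d$ largely determines the strength of this guarantee.

We determine the storage needed for error $\eps\,\alpha(\beta\sqrt d)$ for every constant $\beta$, and find a sharp threshold at $\beta=\sqrt2$. Above it, we give a scheme whose overhead in training, inference and storage is $O(\log(1/\delta)/\eps^2)$, with no hidden logarithms. For $1<\beta\le\sqrt2$ its overhead is $\tilde O(\log(1/\delta)\,\eps^{-1/\log_2\beta})$. We prove that the storage is optimal among all schemes, up to a constant in the first range and polylogarithmic factors in the second. For $\beta\le1$, no bounded number of models suffices.

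The scheme uses a damped estimator, which lowers the variance of a degree-$r$ sketch from about $4^r$ to about $2^r$. The lower bound shows that the remaining $2^r$ cannot be avoided when the measurement is chosen after training.
\end{abstract}

\newpage
{\small\tableofcontents}

\section{Introduction}\label{sec:intro}

To attribute a model's behavior to some of its training data, we need to know how the model would have behaved without that data. Retraining gives the answer, but it is too expensive to repeat for every question. A \emph{data deletion scheme} \cite{Gun26} pays most of the cost once. It has two parts:
\begin{itemize}
\item \emph{precomputation} receives a learning algorithm $\calA$, which maps $n$ examples to $p$ parameters, and stores a sketch of it;
\item \emph{prediction} receives a set $D$ of at most $d$ examples and a function $\phi$ of the parameters, called the measurement. From the sketch, it estimates the value of $\phi$ on the model trained without $D$.
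\end{itemize}

Gunn \cite[Theorem 2]{Gun26} built such a scheme for arbitrary arithmetic circuits. Its only assumption is that $\phi\circ\calA$ is \emph{$\alpha$-stable}: as a function of the example weights, its $r$th Taylor coefficient has Frobenius norm at most $\alpha(B)/B^r$ for all $r\ge1$ and $B>0$. The error is at most $\eps\,\alpha(4\sqrt d)$ with probability $1-\delta$. Training and inference slow down by a factor $\tilde O(\log(1/\delta)/\eps^2)$, and the storage is $n+p$ times that factor. Throughout, $\tilde O$ hides powers of $\log(1/\eps)$.

The constant $4$ sits inside $\alpha$, so its effect on the cost is far more than a constant factor. Suppose, for example, that the $r$th coefficient has norm at most $1/\sqrt{r!}$. Then $\alpha(B)$ is about $e^{B^2/2}$, and Gunn's theorem needs overhead $e^{(16+o(1))d}$ to reach constant error. Our results bring this down to $e^{(2+o(1))d}$, and show that this many stored models are necessary.

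In this work we find the cost of error $\eps\,\alpha(\beta\sqrt d)$ for every constant $\beta$. The table summarizes Theorems~\ref{thm:radius} and~\ref{thm:radius-lower}. Each entry is to be multiplied by $\log(1/\delta)$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
 & overhead of our scheme & models that any scheme must store\\\hline
$\beta>\sqrt2$ & $O(\eps^{-2})$ & $\Omega(\eps^{-2})$\\
$\beta=\sqrt2$ & $\tilde O(\eps^{-2})$ & $\Omega\big(\eps^{-2}\sqrt{\log(1/\eps)}\big)$\\
$1<\beta<\sqrt2$ & $\tilde O(\eps^{-1/\log_2\beta})$ & $\Omega\big(\eps^{-1/\log_2\beta}/\sqrt{\log(1/\eps)}\big)$\\
$\beta\le1$ & --- & unbounded as $n,p\to\infty$
\end{tabular}
\end{center}

In particular:
\begin{itemize}
\item with overhead $\tilde O(\log(1/\delta)/\eps^2)$, the radius $4\sqrt d$ improves to $\sqrt{2d}$, and no smaller multiple of $\sqrt d$ is possible;
\item at any larger multiple of $\sqrt d$ the hidden logarithms disappear, and the storage is optimal in $p$, $\eps$ and $\delta$ up to a constant;
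\item the storage does not depend on $n$, which in \cite{Gun26} requires a pseudorandom generator.
\end{itemize}
The lower bounds hold for every $d$, once $n$ and $p$ are large enough, and they allow unlimited running time. They concern storage only. We do not prove that our running times are optimal.

\subsection{Technical overview}\label{sec:overview}

This section describes the ideas informally. The proofs are in Sections~\ref{sec:toolkit} and~\ref{sec:deletion}.

\paragraph{The setting.}
We use the model of \cite{Gun26}. The input to $\calA$ is a vector $\bw$ of downweights, so that $\calA(\bzero)$ is the trained model and $\calA(\bone_D)$ is the model trained without $D$. Split $f=\phi\circ\calA$ into homogeneous parts $f_0+f_1+\cdots$, and let $\tau_r\dfn d^{r/2}\fnorm{f_r}$. Ignoring degree $r$ altogether causes an error of at most $\tau_r$. Our main result says how much of this error can be removed with a given budget. It applies to every rate of decay at once.

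\begin{theorem*}[Informal version of Theorems~\ref{thm:deletion} and~\ref{thm:lower}]
For every $K\ge1$ there is a scheme with overhead $O(K\log(1/\delta))$ whose error, with probability $1-\delta$, is at most
\[
\sum_{r\ge1}\min\Big\{1,\sqrt{r^3\,2^r/K}\Big\}\,\tau_r .
\]
Conversely, fix any $r$. A scheme that has error $\frac14\min\big\{1,\sqrt{\binom{r}{\lfloor r/2\rfloor}/K}\big\}\,\tau_r$ on homogeneous $f$ of degree $r$ must store $\Omega(K\log(1/\delta))$ models.
\end{theorem*}

Stability gives $\tau_r\le\beta^{-r}\alpha(\beta\sqrt d)$. The threshold $\beta=\sqrt2$ is the point at which this decay cancels the factor $2^{r/2}$.

\paragraph{The starting point.}
Gunn's sketch evaluates $\calA(z\bpsi)$ over a ring of truncated polynomials in $z$, for a random complex direction $\bpsi$. Applying $\phi$ to the result reveals $f_r(\bpsi)$. When $\bpsi$ is a standard complex Gaussian, $f_r(\bpsi)\inner{\bpsi}{\bone_D}^r/r!$ is an unbiased estimate of $f_r(\bone_D)$ with second moment at most $\binom{2r}{r}\tau_r^2$ \cite{Gun26,LMVZ26}. Equality holds for $f_r(\bw)=\inner{\bone_D}{\bw}^r$, so a lower variance requires a different estimator.

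\paragraph{Damping the estimator.}
Let $t=|\inner{\bpsi}{\bone_D}|^2/|D|$, which is an exponential random variable. In the example above, the second moment comes from very rare directions with $t\approx2r$. Prediction knows $t$, so it can discount these directions. Moreover, unbiasedness relies only on the random \emph{phase} of $\inner{\bpsi}{\bone_D}$. We may therefore multiply the estimator by a function of $t$, as long as we renormalize. The weight $e^{-t}$ lowers the second moment to $O(2^r/\sqrt r)\,\tau_r^2$ (Section~\ref{sec:damped}).

\paragraph{Removing the logarithms and the dependence on $n$.}
We give each degree its own directions, and higher degrees get fewer of them. The total cost is then a convergent series. We also replace $e^{-t}$ by a polynomial. The estimator then has degree $O(r^2)$ in $\bpsi$ and its conjugate, so each direction can be generated from a seed of $O(r^2)$ numbers.

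\paragraph{Why $2^r$ is necessary.}
Take $d=1$ and $r=2j$. Suppose that the model contains the downweights $w_1,\dots,w_N$, and that each of its other parameters is $\sum_b C_{ib}w_b^j$ for a row $i$ of a table $C$ of bits. On its own, such a parameter has norm about $\sqrt N$, so a scheme would be allowed to forget most of the table. But a measurement can multiply it by $w_a^j$:
\[
f(\bw)=w_a^j\sum_b C_{ib}w_b^j,\qquad
f(\bone_{\{a\}})=C_{ia},\qquad
\fnorm{f}^2=C_{ia}^2+\binom{2j}{j}^{-1}\sum_{b\ne a}C_{ib}^2 .
\]
The multiplication preserves the entry $C_{ia}$ and shrinks the contribution of all the others. The norm is now $O(1)$ for $N$ as large as $\binom{2j}{j}$. Since precomputation does not know $(i,a)$, it has to keep the whole table.

\paragraph{From bits to real numbers.}
That argument counts bits, while the schemes store real numbers. To obtain a lower bound in the same model, we let the measurement subtract a nearby table $C'$. This lets us zoom in on an arbitrarily small neighborhood of $C'$, where any program behaves like a linear map. A Gaussian testing argument then gives the bound, including the factor $\log(1/\delta)$ (Section~\ref{sec:lookup}).

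\subsection{Related work}\label{sec:related}

\paragraph{Sketches of stable circuits.}
The closest work is \cite{Gun26}. We take from it the problem, the stability assumption, differentiation in random complex directions, and the idea of applying $\phi$ to stored ring elements. Liaw, Mehta, Velegkas and Zhou \cite{LMVZ26} restate the sketch with Gaussian directions, and observe that for single deletions it works at any radius greater than $2$. Their main result concerns a measurement that is \emph{known in advance}. There they estimate all single deletions with $O(\sqrt{\log(1/\eps)}/\eps)$ calls to a differentiation oracle, and prove a matching bound on the number of calls. Our lower bound shows that when the measurement is unknown, $\Omega(1/\eps^2)$ stored models are needed even for single deletions.

\paragraph{First-order attribution.}
Ilyas and Engstrom \cite{IE25} compute the linear term $f_1$ exactly for a known measurement. Chen et al.\ \cite{CGT+26} approximate it for a given list of measurements under a budget. These methods do not estimate the higher-order terms.

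\paragraph{Tensor sketches.}
Products of $r$ independent complex directions also have variance factor $2^r$ \cite{WOF23}. Here they would require mixed derivatives in $r$ directions, whose standard computation costs another factor $2^r$. The tensor sketches of \cite{AKK+20} have size polynomial in $r$, and Theorem~\ref{thm:lower} rules out that dependence for data deletion. A tunable Gaussian factor has been used before to reduce the variance of random features for exponential kernels \cite{LCD+22}.

\paragraph{Lower bounds.}
The shrinking of the norm in our hard instance is an equality case of Bombieri's inequality for products of polynomials \cite{BBEM90}. Hiding a spike in Gaussian noise is a standard method for bounding the size of \emph{linear} sketches \cite{PW11}, and Minton and Price apply it to point queries \cite[Theorem 8.1]{MP14}. Space lower bounds are also known for exact unlearning over hypothesis classes \cite{GKK+23,CGR+25}. We know of no earlier storage lower bound under stability.

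\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:model} describes the computational model.

\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\inner{\bu}{\bx}=\bu^\dagger\bx$, and $\bone_D$ for the indicator vector of $D\subseteq[n]$. Let $c_r\dfn\binom{r}{\lfloor r/2\rfloor}=\Theta(2^r/\sqrt r)$.

\paragraph{Polynomials.}
A homogeneous polynomial $Q$ of degree $r$ can be written as $Q(\bx)=\inner{\mathbf T}{\bx^{\otimes r}}$ for a unique symmetric tensor $\mathbf T$. We define $\fnorm{Q}$ to be the Frobenius norm of $\mathbf T$. By Cauchy--Schwarz, $|Q(\bx)|\le\fnorm{Q}\norm{\bx}^r$.

\paragraph{Probability.}
A \emph{standard complex Gaussian} $g$ has $|g|^2$ exponentially distributed with mean $1$, and an independent uniform phase. A standard complex Gaussian vector has independent coordinates of this kind, and its law is unitarily invariant. We will use the following bound on binomial probabilities, valid for $m\ge1$ and $0<\theta<1$:
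\begin{equation}\label{eq:binomial}
\binom mj\theta^j(1-\theta)^{m-j}\le\sqrt{\frac{\pi}{8m\theta(1-\theta)}}.
\end{equation}
Indeed, by Fourier inversion the left side is at most $\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4\theta(1-\theta)\sin^2(t/2)\big)^{m/2}\,dt$, and the integrand is at most $\exp(-2m\theta(1-\theta)t^2/\pi^2)$.

\subsection{Arithmetic circuits and computation}\label{sec:model}

An \emph{arithmetic circuit} is a directed acyclic graph of inputs, complex constants, addition gates and multiplication gates. Its size is the largest of its number of inputs, outputs and edges. It can be evaluated over any commutative $\C$-algebra.

As in \cite{Gun26}, programs have random access memory, store real numbers exactly, and operate on them at unit cost. To state a lower bound we must list the operations. We allow arithmetic, comparisons, floor, square root, $\ln$, $\exp$, $\sin$ and $\cos$. Randomness comes from a tape of independent uniform numbers in $[0,1)$. Programs always halt, and apply operations only within their domains. Apart from setting its parameters, our scheme goes beyond arithmetic and comparisons only to generate Gaussians.

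\section{The toolkit}\label{sec:toolkit}

Section~\ref{sec:stable} recalls what we need from \cite{Gun26}. Section~\ref{sec:damped} presents the damped estimator, and Section~\ref{sec:seeds} generates its directions from short seeds. Section~\ref{sec:lookup} analyzes the problem behind our lower bounds.

\subsection{Differentiation and stability}\label{sec:stable}

Let $f$ be an arithmetic circuit with one output, and let $f_r$ be its homogeneous part of degree $r$. Over the ring $R_r\dfn\C[z]/(z^{r+1})$ we have
\begin{equation}\label{eq:ring}
f(z\bpsi)=f_0+f_1(\bpsi)\,z+\dots+f_r(\bpsi)\,z^r .
\end{equation}
With schoolbook multiplication, evaluating a circuit over $R_r$ takes $O(r^2)$ operations per edge. This is forward-mode automatic differentiation.

\begin{definition}[\cite{Gun26}]
The circuit $f$ is \emph{$\alpha$-stable} if $\fnorm{f_r}\le\alpha(B)/B^r$ for all $B>0$ and all integers $r\ge1$.
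\end{definition}

The smallest such function is $\alpha_f(B)\dfn\max_{r\ge1}B^r\fnorm{f_r}$. It is nondecreasing, so a guarantee at a smaller radius implies the guarantee at a larger one. Given a number of deletions $d$, let $\tau_r(f)\dfn d^{r/2}\fnorm{f_r}$. Then
\begin{equation}\label{eq:tau}
|f_r(\bone_D)|\le\tau_r(f)\ \text{ for }|D|\le d,
\qquad
\alpha_f(\beta\sqrt d)=\max_{r\ge1}\beta^r\tau_r(f).
\end{equation}

We compute all Frobenius norms with the following standard identity.

\begin{lemma}\label{lem:gauss}
If $Q$ is homogeneous of degree $r$ and $\bpsi$ is a standard complex Gaussian vector, then $\E|Q(\bpsi)|^2=r!\,\fnorm{Q}^2$.
\end{lemma}
\begin{proof}
Write $Q(\bx)=\sum_\kappa a_\kappa\bx^\kappa$ in multi-index notation. The monomials $\bpsi^\kappa$ are orthogonal and $\E|\bpsi^\kappa|^2=\kappa!$, so the left side is $\sum_\kappa|a_\kappa|^2\kappa!$. For each $\kappa$, the symmetric tensor of $Q$ has $r!/\kappa!$ entries of modulus $|a_\kappa|\kappa!/r!$. So the right side is the same sum.
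\end{proof}

\subsection{The damped estimator}\label{sec:damped}

For $r\ge1$, define
\[
M_r\dfn60r^2,\qquad W_r(t)\dfn(1-t/M_r)^{M_r},\qquad Z_r\dfn\int_0^\infty t^r\,W_r(t)\,e^{-t}\,dt .
\]
Expanding the power gives $Z_r=\sum_{i=0}^{M_r}\binom{M_r}{i}(-M_r)^{-i}(r+i)!$, which can be computed in $O(r^2)$ operations. The next lemma says that $W_r(t)$ is a good enough substitute for $e^{-t}$.

\begin{lemma}\label{lem:weight}
For every $r\ge1$ and every integer $0\le\ell\le2r$,
\[
Z_r\ge\frac{39}{40}\cdot\frac{r!}{2^{r+1}}
\qquad\text{and}\qquad
\int_0^\infty t^\ell\,W_r(t)^2e^{-t}\,dt\le\frac{2\,\ell!}{3^{\ell+1}} .
\]
\end{lemma}
\begin{proof}
Write $M=M_r$ and $W=W_r$. For $0\le t\le M$, the bound $e^t\ge(1+t/M)^M$ gives
\[
e^tW(t)\ge(1-t^2/M^2)^M\ge1-t^2/M .
\]
For $t>M$ we also have $e^tW(t)\ge0\ge1-t^2/M$, because $M$ is even. Hence
\[
Z_r\ge\int_0^\infty t^r(1-t^2/M)\,e^{-2t}\,dt=\frac{r!}{2^{r+1}}\Big(1-\frac{(r+1)(r+2)}{4M}\Big).
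\]
The first claim follows from $(r+1)(r+2)\le6r^2$.

For the second claim, $0\le W(t)\le e^{-t}$ on $[0,M]$, so this interval contributes at most $\ell!/3^{\ell+1}$. For $u\ge1$, the tangent line at $u=4$ gives $e^{u/3}\ge e^{4/3}(u-1)/3\ge u-1$. So for $t>M$ we have $W(t)\le e^{t/3}$ and
\[
W(t)^2e^{-t}\le e^{-t/3}\le e^{-M/6}e^{-t/6}.
\]
The rest of the integral is therefore at most $e^{-10r^2}6^{\ell+1}\ell!$. This is at most $\ell!/3^{\ell+1}$, since $18^{\ell+1}\le18^{3r}\le e^{9r}$.
\end{proof}

\begin{theorem}\label{thm:estimator}
Let $Q$ be a homogeneous polynomial of degree $r\ge1$ on $\C^n$, and let $\bx\in\C^n$ be nonzero. For a standard complex Gaussian vector $\bpsi$, let
\[
\xi\dfn\frac1{Z_r}\,Q(\bpsi)\,\inner{\bpsi}{\bx}^r\;W_r\!\left(\frac{|\inner{\bpsi}{\bx}|^2}{\norm{\bx}^2}\right).
\]
Then $\E\,\xi=Q(\bx)$ and $\displaystyle\E|\xi|^2\le\frac{4\cdot2^r}{\sqrt r}\,\fnorm{Q}^2\,\norm{\bx}^{2r}$.
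\end{theorem}
\begin{proof}
Dividing $\bx$ by $\norm{\bx}$ divides both $\xi$ and $Q(\bx)$ by $\norm{\bx}^r$, so assume $\norm{\bx}=1$. Write $\bpsi=g\bx+\bpsi_\perp$ with $g=\inner{\bx}{\bpsi}$. Then $g$ is a standard complex Gaussian independent of $\bpsi_\perp$. Expand
\[
Q(\bpsi)=\sum_{j=0}^r g^j\,Q_j ,
\]
where each $Q_j$ is a polynomial in $\bpsi_\perp$ and the leading coefficient $Q_r$ is the constant $Q(\bx)$. Thus
\[
\xi=\frac1{Z_r}\sum_{j=0}^r Q_j\;g^j\,\overline g^{\,r}\,W_r(|g|^2).
\]
Averaging over the phase of $g$ removes every term with $j<r$. The remaining term has mean $Q(\bx)\,\E[|g|^{2r}W_r(|g|^2)]/Z_r=Q(\bx)$.

The same averaging shows that the terms of each of the two sums above are orthogonal. For the first sum, Lemma~\ref{lem:gauss} gives $\sum_j j!\,\E|Q_j|^2=r!\,\fnorm{Q}^2$. For the second, Lemma~\ref{lem:weight} gives
\begin{align*}
\E|\xi|^2
&=\frac1{Z_r^2}\sum_{j=0}^r\E|Q_j|^2\int_0^\infty t^{r+j}\,W_r(t)^2e^{-t}\,dt\\
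&\le\frac{r!\,\fnorm{Q}^2}{Z_r^2}\,\max_{0\le j\le r}\frac{2\,(r+j)!}{j!\;3^{r+j+1}}\\
&\le2\Big(\frac{40}{39}\Big)^2\fnorm{Q}^2\cdot\frac43\cdot2^r\max_{0\le j\le r}\binom{r+j}{j}\Big(\frac13\Big)^j\Big(\frac23\Big)^r .
\end{align*}
By Inequality~\eqref{eq:binomial}, the last maximum is at most $\frac34\sqrt{\pi/r}$. Finally, $2(40/39)^2\sqrt\pi<4$.
\end{proof}

The last maximum is attained near $j=r/2$. Polynomials with half of their degree in the direction $\bx$ are thus the worst case for this bound, and they will also be our hard instances.

\subsection{Directions from short seeds}\label{sec:seeds}

We combine the polynomial construction of limited independence \cite{Jof74}, carried out modulo $1$, with the Box--Muller transform \cite{BM58}. Let $q=4r+4M_r$. An \emph{$r$-seed} consists of $2q$ independent uniform numbers $a_0,\dots,a_{q-1},b_0,\dots,b_{q-1}\in[0,1)$. It defines a direction $\bpsi\in\C^n$ by
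\[
u_j=\sum_{\ell=0}^{q-1}a_\ell\,j^\ell\bmod1,\qquad
v_j=\sum_{\ell=0}^{q-1}b_\ell\,j^\ell\bmod1,\qquad
\psi_j=\sqrt{-\ln(1-u_j)}\;e^{2\pi\ii v_j}.
\]
Each coordinate can be computed in $O(r^2)$ operations.

\begin{lemma}\label{lem:seed}
Theorem~\ref{thm:estimator} also holds when $\bpsi$ is the direction of an $r$-seed.
\end{lemma}
\begin{proof}
Let $I\subseteq[n]$ have size at most $q$, and let $(m_j)_{j\in I}$ be integers, not all zero. Vandermonde matrices are nonsingular, so the integer $\sum_jm_j\,j^\ell$ is nonzero for some $\ell<q$. Averaging over $a_\ell$ gives $\E\exp(2\pi\ii\sum_jm_ju_j)=0$. All nontrivial Fourier coefficients of the law of $(u_j)_{j\in I}$ vanish, so these numbers are independent and uniform. The same holds, independently, for $(v_j)_{j\in I}$. Hence any $q$ coordinates of $\bpsi$ are independent standard complex Gaussians.

Both $\xi$ and $|\xi|^2$ are polynomials of degree at most $q$ in the coordinates of $\bpsi$ and their conjugates. Their expectations are therefore the same as under full independence.
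\end{proof}

\subsection{The table lookup problem}\label{sec:lookup}

\begin{definition}
A \emph{$(K,\delta)$-lookup scheme} for $P\times N$ tables is a pair of programs that share a random tape. The first maps a table $C\in\R^{P\times N}$ to a summary $F(C)\in\R^S$. The second receives $F(C)$, another table $C'$, a position $(i,a)$ and a number $\rho>0$, and outputs $\nu\in\C$. Whenever the difference $\Delta=C-C'$ satisfies
\begin{equation}\label{eq:promise}
\Delta_{ia}^2+\frac1K\sum_{b\ne a}\Delta_{ib}^2\le\rho^2,
\end{equation}
we require that $|\nu-\Delta_{ia}|\le\rho/4$ with probability at least $1-\delta$.
\end{definition}

With the floor operation, a program can pack many digits into one real number. The next lemma shows that it is nonetheless smooth near almost every input.

\begin{lemma}\label{lem:regular}
If $F:\R^m\to\R^S$ is computed by a deterministic program, then almost every point of $\R^m$ has a neighborhood on which $F$ is real-analytic and its Jacobian has constant rank.
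\end{lemma}
\begin{proof}
We use the fact that a nonzero analytic function on a connected open set vanishes only on a null set. By induction on $t$, we construct open sets $U_t$ of full measure with the following property: on each connected component of $U_t$, the first $t$ steps of the program execute the same instructions, and every memory cell holds an analytic function of the input. Take $U_0=\R^m$.

Consider the next instruction on a component $V$ of $U_t$. Any address it uses is analytic and integer-valued, so it is constant on $V$. The instruction preserves the property unless it is a floor, a square root or a comparison. In those cases, let $g$ be its operand, or the difference of the two compared numbers. If $g$ is constant on $V$, so is the outcome. Otherwise, remove from $V$ the relatively closed null set $g^{-1}(\mathbb Z)$. On each remaining component, a floor or comparison has a constant outcome and a square root is analytic. There are countably many components $V$, so the resulting set $U_{t+1}$ has full measure.

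On any input in $\bigcap_tU_t$, the program halts at some time $t$. Then $F$ is analytic on the component of $U_t$ that contains this input. On each of the countably many such components, choose a largest minor of the Jacobian that is not identically zero. Off the zero set of this minor, the rank is constant. If there is no such minor, the rank is zero throughout.
\end{proof}

\begin{lemma}\label{lem:lookup}
Let $K\ge1$, $0<\delta\le1/20$ and $N=\lceil K\ln(1/\delta)\rceil$. Every $(K,\delta)$-lookup scheme for $P\times N$ tables has $S\ge PN/100$.
\end{lemma}
\begin{proof}
Let $L=\ln(1/\delta)$, so that $L\le N\le\frac32KL$. Independently sample a uniform table $C'\in[0,1]^{P\times N}$, a table $G$ of standard real Gaussians, a uniform position $(i,a)$, and a uniform bit $\chi$. Let $E_{ia}$ be the table with a single $1$ at $(i,a)$. For a scale $h>0$, set
\[
X=G+8\sqrt L\,\chi\,E_{ia},\qquad C=C'+hX,\qquad\rho=10h\sqrt L .
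\]
Run the lookup scheme, and guess that $\chi=1$ exactly when $|\nu|>4h\sqrt L$. We bound the probability of a wrong guess from both sides.

\emph{The guess is usually right.}
We have $|G_{ia}|\le\sqrt{2L}$ except with probability $e^{-L}=\delta$. Since $\E\exp(\frac14\sum_bG_{ib}^2)=2^{N/2}$, we also have $\sum_bG_{ib}^2\le6N\le9KL$ except with probability $2^{N/2}e^{-3N/2}\le\delta$. When both bounds hold, so does~\eqref{eq:promise}, because $(8+\sqrt2)^2+9<100$. If the lookup then succeeds,
\[
\big|\nu/h-8\sqrt L\,\chi\big|\le\big(\tfrac52+\sqrt2\big)\sqrt L<4\sqrt L ,
\]
and the guess is right. So for every $h$ it is wrong with probability at most $3\delta$.

\emph{The summary is locally linear.}
Fix the random tape, and fix a table $C'$ that has a neighborhood as in Lemma~\ref{lem:regular}. Regard tables as vectors in $\R^{PN}$. Let $J$ be the Jacobian of $F$ at $C'$ and $J^+$ its pseudoinverse. Then $\Pi=J^+J$ is an orthogonal projection with the same rank as $J$, which is at most $S$. Define
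\[
\Phi(C)\dfn J^+\big(F(C)-F(C')\big)+(I-\Pi)(C-C').
\]
We have $\Phi(C')=0$ and $\mathrm D\Phi(C')=I$. So $\Phi$ maps some neighborhood $U$ of $C'$ diffeomorphically onto a ball around $0$, and we may assume that $\mathrm DF$ has constant rank on $U$.

Since $\Pi\Phi(C)=J^+(F(C)-F(C'))$, the kernel of $\mathrm DF(C)$ lies in the kernel of $\Pi\,\mathrm D\Phi(C)$. On $U$ these two matrices have the same rank, so the kernels are equal. It follows that $F\circ\Phi^{-1}$ has derivative zero along $\ker\Pi$ throughout the ball. Hence on $U$, the summary $F(C)$ is a function of $\Pi\Phi(C)$.

Now also fix $(i,a)$. On the event that $C'+hX\in U$, whose probability tends to $1$ as $h\to0$, let $Y_h=\Phi(C'+hX)/h$. On this event the guess is a function of $\Pi Y_h$. Condition on either value of $\chi$, and let $\varphi$ be the density of $X$. The density of $Y_h$ at a point $y$ is, for small $h$,
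\[
\varphi\!\left(\frac{\Phi^{-1}(hy)-C'}{h}\right)\big|\det\mathrm D\Phi^{-1}(hy)\big|,
\]
which tends to $\varphi(y)$. By Scheff\'e's lemma, the law of $Y_h$ tends to that of $X$ in total variation. So in the limit, our guess is no better than the best guess of $\chi$ from $\Pi X$.

\emph{A small linear summary misses the spike.}
The best guess from $\Pi X$ distinguishes two standard Gaussians on the range of $\Pi$ whose means are $2t$ apart, where $t=4\sqrt L\,\norm{\Pi E_{ia}}$. It errs with probability $\Pr[\mathcal N(0,1)>t]\ge\frac14e^{-t^2}$. This tail bound follows from Cauchy--Schwarz: the likelihood ratio of $\mathcal N(t,1)$ to $\mathcal N(0,1)$ has second moment $e^{t^2}$, so
\[
\tfrac14=\Pr[\mathcal N(t,1)>t]^2\le e^{t^2}\Pr[\mathcal N(0,1)>t].
\]
The average of $\norm{\Pi E_{ia}}^2$ over positions is $\operatorname{rank}(\Pi)/(PN)\le S/(PN)$. Apply Jensen's inequality over positions, and then Fatou's lemma over the tape and $C'$ along a sequence $h\to0$. We obtain
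\[
3\delta\ge\frac14\exp\Big(-\frac{16LS}{PN}\Big).
\]
Therefore $16LS/(PN)\ge L-\ln12\ge L/6$, where the last step uses $L\ge\ln20$. This gives $S\ge PN/96$.
\end{proof}

\section{Data deletion}\label{sec:deletion}

We state the problem in Section~\ref{sec:problem}, give our scheme in Section~\ref{sec:scheme}, and prove the matching lower bounds in Section~\ref{sec:lower}.

\subsection{The data deletion problem}\label{sec:problem}

Following \cite{Gun26}, an instance consists of:
\begin{itemize}
\item a \emph{learning algorithm} $\calA$, an arithmetic circuit from $n$ downweights to $p$ parameters, with the training data and training randomness built in;
\item a \emph{measurement} $\phi$, an arithmetic circuit with $p$ inputs and one output;
\item a \emph{deletion set} $D\subseteq[n]$ of size at most $d$.
\end{itemize}
Precomputation sees only $\calA$. Prediction sees $\phi$, $D$ and the numbers stored by precomputation, and outputs $\nu$. Any information about $\calA$ that prediction uses thus counts as storage. The \emph{error} is $|\nu-f(\bone_D)|$, where $f=\phi\circ\calA$. Probabilities are over the randomness of the scheme, for a fixed instance.

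\subsection{Our data deletion scheme}\label{sec:scheme}

The scheme takes a budget $K\ge1$ and a failure probability $\delta$. It does not need to know $d$ or $\alpha$. Let $s\ge0$ be the largest integer with $s^32^s\le K$, let $m$ be the smallest odd integer with $m\ge8\ln(1/\delta)$, and let
\[
k_r\dfn\big\lceil32K/r^{7/2}\big\rceil\qquad\text{for }r\in[s].
\]
A \emph{sample} is a triple $(r,b,i)$ with $r\in[s]$, $b\in[m]$ and $i\in[k_r]$.

\begin{algorithm}[H]
\caption{Precomputation}\label{alg:pre}
\KwIn{A learning algorithm $\calA$.}
\ForEach{sample $(r,b,i)$}{
Draw a fresh $r$-seed, and let $\bpsi_{r,b,i}$ be its direction\;
Compute $\bp_{r,b,i}\gets\calA(z\,\bpsi_{r,b,i})$ over $R_r$\;
}
\Return $\calA(\bzero)$, the seeds, and the vectors $\bp_{r,b,i}$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{Prediction}\label{alg:pred}
\KwIn{A measurement $\phi$, a set $D$, and the output of Algorithm~\ref{alg:pre}.}
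\lIf{$D=\emptyset$}{\Return $\phi(\calA(\bzero))$}
\ForEach{sample $(r,b,i)$}{
Compute $\phi(\bp_{r,b,i})$ over $R_r$, and let $v$ be its coefficient of $z^r$\;
Compute $\sigma\gets\inner{\bpsi_{r,b,i}}{\bone_D}$ from the seed\;
Set $\xi_{r,b,i}\gets v\,\sigma^r\,W_r(|\sigma|^2/|D|)/Z_r$\;
}
For each $b\in[m]$, set $\nu_b\gets\sum_{r=1}^s\frac1{k_r}\sum_{i=1}^{k_r}\xi_{r,b,i}$\;
\Return $\phi(\calA(\bzero))+\operatorname{median}_b(\operatorname{Re}\nu_b)+\ii\,\operatorname{median}_b(\operatorname{Im}\nu_b)$\;
\end{algorithm}

\begin{theorem}\label{thm:deletion}
Let $K\ge1$ and $0<\delta\le1/2$. For every learning algorithm $\calA$ with $p$ parameters,
\begin{itemize}
\item Algorithm~\ref{alg:pre} takes $O(\size(\calA)\,K\log(1/\delta))$ operations, and
\item it stores $O(p\,K\log(1/\delta))$ numbers.
\end{itemize}
For every measurement $\phi$ and every set $D$ of at most $d$ examples,
\begin{itemize}
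\item Algorithm~\ref{alg:pred} takes $O((\size(\phi)+d)\,K\log(1/\delta))$ operations, and
\item with probability at least $1-\delta$, its error on $f=\phi\circ\calA$ is at most
\[
\sum_{r\ge1}\min\Big\{1,\sqrt{r^3\,2^r/K}\Big\}\,\tau_r(f).
\]
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The error.}
Write $\tau_r=\tau_r(f)$, and assume $D\ne\emptyset$ since otherwise the answer is exact. Over $R_r$ we have $\phi(\bp_{r,b,i})=f(z\bpsi_{r,b,i})$, so $v=f_r(\bpsi_{r,b,i})$ by Equation~\eqref{eq:ring}. Thus $\xi_{r,b,i}$ is the estimator of Theorem~\ref{thm:estimator} for $Q=f_r$ and $\bx=\bone_D$. The samples are independent. By Lemma~\ref{lem:seed}, each $\nu_b$ has mean $\mu\dfn\sum_{r=1}^sf_r(\bone_D)$ and
\[
\E|\nu_b-\mu|^2\le\sum_{r=1}^s\frac{4\cdot2^r}{\sqrt r\,k_r}\,\tau_r^2\le\frac V8,
\qquad\text{where } V\dfn\sum_{r=1}^s\frac{r^32^r}{K}\,\tau_r^2 .
\]
By Chebyshev's inequality, $|\nu_b-\mu|\le\sqrt{V/2}$ with probability at least $3/4$. By Hoeffding's inequality, this holds for a majority of the indices $b$ except with probability $e^{-m/8}\le\delta$. In that case the two medians are within $\sqrt{V/2}$ of the real and imaginary parts of $\mu$. The output is then within
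\[
\sqrt V\le\sum_{r=1}^s\sqrt{r^32^r/K}\;\tau_r
\]
of $f(\bzero)+\mu$. By~\eqref{eq:tau}, the degrees above $s$ contribute at most $\sum_{r>s}\tau_r$ to $f(\bone_D)$. Since $r^32^r\le K$ exactly when $r\le s$, these two bounds add up to the claimed one.

\emph{The cost.}
A sample of degree $r$ takes $O(\size(\calA)\,r^2)$ operations to precompute, including the generation of its $n\le\size(\calA)$ coordinates. It occupies $O(pr+r^2)$ numbers, and takes $O((\size(\phi)+d)\,r^2)$ operations during prediction. For $r\le s$ we have $K\ge r^32^r\ge r^{7/2}$, so $k_r\le33K/r^{7/2}$. The sum of $r^2$ over all samples is therefore
\[
m\sum_{r=1}^sk_r\,r^2\le33\,mK\sum_{r\ge1}r^{-3/2}=O(K\log(1/\delta)).
\]
The medians take $O(m)$ operations, and the constant term takes one evaluation of each circuit.
\end{proof}

Choosing $K$ gives our improvement of \cite[Theorem 2]{Gun26}.

\begin{theorem}\label{thm:radius}
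Fix $\beta>1$, and let $\eps,\delta\in(0,1/2]$. There is a budget
\[
K=\begin{cases}
O(\eps^{-2})&\text{if }\beta>\sqrt2,\\
O\big(\eps^{-1/\log_2\beta}\log^5(1/\eps)\big)&\text{if }1<\beta\le\sqrt2,
\end{cases}
\]
for which the scheme of Theorem~\ref{thm:deletion} has the following guarantee. If $\phi\circ\calA$ is $\alpha$-stable and $|D|\le d$, then the error is at most $\eps\,\alpha(\beta\sqrt d)$ with probability at least $1-\delta$. The implied constants depend only on $\beta$.
\end{theorem}
\begin{proof}
By~\eqref{eq:tau}, $\tau_r(f)\le\beta^{-r}\alpha(\beta\sqrt d)$. So it suffices to ensure that
\[
\sum_{r\ge1}\min\Big\{1,\sqrt{r^32^r/K}\Big\}\,\beta^{-r}\le\eps .
\]
If $\beta>\sqrt2$, the series $A=\sum_{r\ge1}r^{3/2}(\sqrt2/\beta)^r$ converges, and we take $K=\max\{1,A^2/\eps^2\}$.

If $\beta\le\sqrt2$, let $t\ge1$ be the least integer with $\beta^{-t}/(\beta-1)\le\eps/2$. The terms with $r>t$ sum to at most $\eps/2$. The others sum to at most $t^{5/2}(\sqrt2/\beta)^t/\sqrt K$, which equals $\eps/2$ for $K=4t^5\,2^t/(\eps\beta^t)^2$. Since $\beta^t=\Theta(1/\eps)$, we have $t=O(\log(1/\eps))$ and $2^t=\Theta(\eps^{-1/\log_2\beta})$.
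\end{proof}

\subsection{Lower bounds: the threshold is sharp}\label{sec:lower}

We now turn any data deletion scheme into a lookup scheme. Let $n\ge dN$ and $p\ge2N$, and put $P=p-N\ge p/2$. Choose disjoint sets $D_1,\dots,D_N\subseteq[n]$ of size $d$, and let $y_a\dfn\inner{\bone_{D_a}}{\bw}/d$ be the average downweight on $D_a$.

Fix an integer $j\ge1$. For a table $C\in\R^{P\times N}$, define the learning algorithm
\[
\calA_C(\bw)\dfn\Big(y_1,\dots,y_N,\ \sum_{b=1}^NC_{1b}\,y_b^j,\ \dots,\ \sum_{b=1}^NC_{Pb}\,y_b^j\Big).
\]
This is one fixed graph with the entries of $C$ as constants. Given a table $C'$, a position $(i,a)$ and a real polynomial $\gamma(y)=\sum_{\ell\ge0}\gamma_\ell\,y^\ell$, define the measurement
\[
\phi(\btheta)\dfn\gamma(\theta_a)\Big(\theta_{N+i}-\sum_{b=1}^NC'_{ib}\,\theta_b^j\Big).
\]
The measurement does not depend on $C$.

\begin{lemma}\label{lem:hard}
Let $f=\phi\circ\calA_C$ and $\Delta=C-C'$. Then $f(\bone_{D_a})=\gamma(1)\,\Delta_{ia}$. Moreover, $f$ has no terms of degree below $j$, and for every $\ell\ge0$,
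\[
\tau_{j+\ell}(f)^2=\gamma_\ell^2\left(\Delta_{ia}^2+\binom{j+\ell}{j}^{-1}\sum_{b\ne a}\Delta_{ib}^2\right).
\]
\end{lemma}
\begin{proof}
We have $f=\gamma(y_a)\sum_b\Delta_{ib}\,y_b^j$. At $\bw=\bone_{D_a}$, the variable $y_a$ is $1$ and the other $y_b$ are $0$. This proves the first two claims.

Let $r=j+\ell$, so that $f_r=\gamma_\ell\sum_b\Delta_{ib}\,y_a^\ell y_b^j$. When $\bw$ is a standard complex Gaussian vector, the numbers $\sqrt d\,y_b$ are independent standard complex Gaussians. Distinct monomials in them are orthogonal, so Lemma~\ref{lem:gauss} gives
\[
r!\,\tau_r(f)^2=d^r\,\E|f_r(\bw)|^2=\gamma_\ell^2\Big(r!\,\Delta_{ia}^2+\ell!\,j!\sum_{b\ne a}\Delta_{ib}^2\Big).\qedhere
\]
\end{proof}

The next theorem shows that each term of the error in Theorem~\ref{thm:deletion} is optimal up to a polynomial in $r$. It holds even if the scheme is told $d$, $r$ and the bound $\tau$ in advance, and is not charged for its random tape.

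\begin{theorem}\label{thm:lower}
Let $d,r\ge1$ be integers, and let $K\ge1$, $\tau>0$ and $0<\delta\le1/20$. Put $N=\lceil K\ln(1/\delta)\rceil$, and let $n\ge dN$ and $p\ge2N$. Consider a data deletion scheme for $n$ examples and $p$ parameters. Suppose that its error is at most
\[
\frac14\min\Big\{1,\sqrt{c_r/K}\Big\}\,\tau
\]
with probability at least $1-\delta$, whenever $|D|=d$ and $f=\phi\circ\calA$ is homogeneous of degree $r$ with $\tau_r(f)\le\tau$. Then in the worst case it stores at least $pK\ln(1/\delta)/200$ real numbers.
\end{theorem}
\begin{proof}
Let $j=\lceil r/2\rceil$ and $\lambda=\min\{1,\sqrt{c_r/K}\}$. We build a $(K,\delta)$-lookup scheme. The summary of $C$ is the output of precomputation on $\calA_C$, padded with zeros to its worst-case length $S$. To answer a query $(C',i,a,\rho)$, run prediction on the set $D_a$ and the measurement with
\[
\gamma(y)=\frac{\lambda\tau}{\rho}\,y^{r-j},
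\]
and divide the result by $\gamma(1)$.

Here $f$ is homogeneous of degree $r$. Suppose that~\eqref{eq:promise} holds. Since $\lambda^2\le1$ and $\lambda^2/c_r\le1/K$, Lemma~\ref{lem:hard} gives
\[
\tau_r(f)^2=\frac{\tau^2}{\rho^2}\Big(\lambda^2\Delta_{ia}^2+\frac{\lambda^2}{c_r}\sum_{b\ne a}\Delta_{ib}^2\Big)\le\tau^2 .
\]
So with probability at least $1-\delta$, the prediction is within $\lambda\tau/4$ of $\gamma(1)\Delta_{ia}$, and our answer is within $\rho/4$ of $\Delta_{ia}$. By Lemma~\ref{lem:lookup}, $S\ge PN/100\ge pN/200$.
\end{proof}

We can now check the example from the introduction, in which $\tau_r^2\le d^r/r!$. Theorem~\ref{thm:deletion} gives error at most $K^{-1/2}\sum_r r^{3/2}\sqrt{(2d)^r/r!}$, which is $1$ for some $K=e^{(2+o(1))d}$. In the other direction, apply Theorem~\ref{thm:lower} with $r=2d$, $\tau^2=d^{2d}/(2d)!$ and $K=c_{2d}\,\tau^2/16=e^{(2-o(1))d}$. For large $d$ we have $\tau\ge4$, so the error in that theorem is exactly $1$.

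It remains to prove the lower bounds in the table.

\begin{theorem}\label{thm:radius-lower}
Fix $\beta>0$. Let $d\ge1$, $0<\eps\le1/(8\max\{1,\beta\})$ and $0<\delta\le1/20$. Consider a data deletion scheme that has error at most $\eps\,\alpha(\beta\sqrt d)$ with probability at least $1-\delta$, for every $\alpha$, every $\alpha$-stable $\phi\circ\calA$, and every $D$ of size $d$. Then in the worst case it stores at least $pK\ln(1/\delta)/200$ real numbers whenever $\min\{n/d,\,p/2\}\ge\lceil K\ln(1/\delta)\rceil$, where
\[
K=\begin{cases}
\Theta(\eps^{-2})&\text{if }\beta>\sqrt2,\\
\Theta\big(\eps^{-2}\sqrt{\log(1/\eps)}\big)&\text{if }\beta=\sqrt2,\\
\Theta\big(\eps^{-1/\log_2\beta}/\sqrt{\log(1/\eps)}\big)&\text{if }1<\beta<\sqrt2 .
\end{cases}
\]
The implied constants depend only on $\beta$. If $\beta\le1$, the conclusion holds for every $K\ge1$.
\end{theorem}
\begin{proof}
We apply the guarantee with $\alpha=\alpha_f$.

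\emph{Away from the threshold.}
If $f$ is homogeneous of degree $r$ and $\tau_r(f)\le1$, then by~\eqref{eq:tau} the error is at most $\eps\beta^r$. So Theorem~\ref{thm:lower} applies with $\tau=1$ as long as
\[
4\eps\beta^r\le\min\Big\{1,\sqrt{c_r/K}\Big\}.
\]
For $\beta>\sqrt2$, take $r=1$ and $K=(4\eps\beta)^{-2}$. For $1<\beta<\sqrt2$, take $r=\lfloor\log_\beta(1/(4\eps))\rfloor$ and $K=c_r=\Theta(2^r/\sqrt r)$. For $\beta\le1$ and any $K\ge1$, take $r$ large enough that $c_r\ge K$.

\emph{At the threshold.}
For $\beta=\sqrt2$ we spread the measurement over several degrees. Let
\[
j=\Big\lfloor\log_2\frac1{4\eps}\Big\rfloor,\qquad K=\frac{\sqrt j}{32\eps^2},\qquad
\gamma_\ell=\binom{j+\ell}{j}2^{-(j+\ell)}\ \text{ for }0\le\ell\le j,
\]
and let $\gamma_\ell=0$ for $\ell>j$. In a sequence of fair coin tosses, $\gamma_\ell/2$ is the probability that head number $j+1$ arrives on toss $j+\ell+1$. Summing over $\ell\le j$ gives the probability of at least $j+1$ heads in $2j+1$ tosses, which is $1/2$. Hence $\gamma(1)=1$. Also $\gamma_\ell\le\min\{1,2/\sqrt j\}$ by Inequality~\eqref{eq:binomial}. Equation~\eqref{eq:tau} and Lemma~\ref{lem:hard} now give
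\begin{align*}
\eps^2\,\alpha_f(\sqrt{2d})^2
&=\eps^2\max_{0\le\ell\le j}\Big(2^{j+\ell}\gamma_\ell^2\,\Delta_{ia}^2+\gamma_\ell\sum_{b\ne a}\Delta_{ib}^2\Big)\\
&\le\eps^24^j\,\Delta_{ia}^2+\frac{2\eps^2}{\sqrt j}\sum_{b\ne a}\Delta_{ib}^2
\;\le\;\frac1{16}\Big(\Delta_{ia}^2+\frac1K\sum_{b\ne a}\Delta_{ib}^2\Big).
\end{align*}
So under~\eqref{eq:promise}, prediction on $D_a$ is within $\rho/4$ of $\Delta_{ia}$ with probability at least $1-\delta$. This is a $(K,\delta)$-lookup scheme, and Lemma~\ref{lem:lookup} completes the proof.
\end{proof}

\begin{remark}
The dependence on $\eps$ is not an artifact of real-valued tables. Run the same reductions with $N=\lceil K\rceil$, $C\in\{0,1\}^{P\times N}$, $C'=0$ and $\rho=3/2$. Then~\eqref{eq:promise} always holds and $\rho/4<1/2$, so each entry of $C$ can be recovered with probability $1-\delta$. By Fano's inequality for a uniformly random $C$, a scheme that stores bits needs $\Omega(pK)$ of them, in any model of computation.
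\end{remark}

\begin{remark}
The table can be placed in the training data of gradient descent. Add a block $D_0$ of $d$ examples, with average downweight $y_0$, and a parameter $\theta_0$. Initialize $\theta_0,\dots,\theta_N$ to $1$ and the other parameters to $0$. Take two gradient steps of size $1$, multiplying each example's loss by one minus its downweight. The first batch is $D_1\cup\dots\cup D_N$, where an example in $D_a$ has loss $\theta_a/d$. The second batch is $D_0$, where each example has loss $\big(\theta_0-\sum_{i,b}C_{ib}\,\theta_{N+i}\,\theta_b^j\big)/d$.

Training ends with $\theta_a=y_a$ for $0\le a\le N$ and $\theta_{N+i}=(1-y_0)\sum_bC_{ib}\,y_b^j$. If the measurement multiplies its $C'$ term by $1-\theta_0$, then $f$ becomes $(1-y_0)f$. Lemma~\ref{lem:gauss} gives $\tau_{r+1}(y_0f)=\tau_r(f)/\sqrt{r+1}$, so $\alpha_f(\beta\sqrt d)$ grows by a factor of at most $1+\beta$. Up to constants, Theorem~\ref{thm:radius-lower} therefore already holds for two steps of gradient descent with polynomial losses.
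\end{remark}

\begin{thebibliography}{BBEM90}

\bibitem[AKK+20]{AKK+20} T.~D. Ahle, M. Kapralov, J.~B.~T. Knudsen, R. Pagh, A. Velingker, D.~P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020.

\bibitem[BBEM90]{BBEM90} B. Beauzamy, E. Bombieri, P. Enflo, and H.~L. Montgomery. Products of polynomials in many variables. \emph{Journal of Number Theory}, 36, 1990.

\bibitem[BM58]{BM58} G.~E.~P. Box and M.~E. Muller. A note on the generation of random normal deviates. \emph{Annals of Mathematical Statistics}, 29, 1958.

\bibitem[CGR+25]{CGR+25} Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty. The space complexity of learning-unlearning algorithms. In \emph{COLT}, 2025.

\bibitem[CGT+26]{CGT+26} Y. Chen, H. Golubovic, H. Tong, A. Maleki, and A. Ilyas. Data attribution via sketched metadifferentiation. arXiv:2609.15044, 2026.

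\bibitem[GKK+23]{GKK+23} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. Ticketed learning--unlearning schemes. In \emph{COLT}, 2023.

\bibitem[Gun26]{Gun26} S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

\bibitem[IE25]{IE25} A. Ilyas and L. Engstrom. MAGIC: Near-optimal data attribution for deep learning. arXiv preprint, 2025.

\bibitem[Jof74]{Jof74} A. Joffe. On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability}, 2, 1974.

\bibitem[LCD+22]{LCD+22} V. Likhosherstov, K. Choromanski, A. Dubey, F. Liu, T. Sarl\'os, and A. Weller. Chefs' random tables: Non-trigonometric random features. In \emph{NeurIPS}, 2022.

\bibitem[LMVZ26]{LMVZ26} C. Liaw, A. Mehta, G. Velegkas, and F. Zhou. Sketching language models for context attribution. arXiv:2611.17313, 2026.

\bibitem[MP14]{MP14} G.~T. Minton and E. Price. Improved concentration bounds for Count-Sketch. In \emph{SODA}, 2014. arXiv:1207.5200.

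\bibitem[PW11]{PW11} E. Price and D.~P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In \emph{FOCS}, 2011.

\bibitem[WOF23]{WOF23} J. Wacker, R. Ohana, and M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. In \emph{AISTATS}, 2023.

\end{thebibliography}

\end{document}
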